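\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IMC}{I_{\mathrm{MC}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{How Far Can the Maximal Coupling Watermark Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal coupling watermark decides whether each token is green or red with one shared coin. We compare it with every unbiased watermark that is detected from token colors, allowing correlated keys, coding across tokens, and decoders that know all future next-token distributions. Suppose that these distributions are independent draws hidden from the detector, and that each token survives random substitution with probability $\eps$. We prove that no such watermark retains more than $1/(1-\eps^2)$ times the information that maximal coupling retains, and we construct a decoder that attains this factor. As $\eps\to0$, we determine the best possible power at every significance level, and maximal coupling attains it. Under light editing, the new decoder needs polynomially less entropy than maximal coupling and matches our lower bound, constant included. For detectors that read the tokens themselves, we bound the information of every heavily edited unbiased watermark by the overlap of two next-token distributions.
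\end{abstract}

\section{Introduction}

A watermark for a large language model makes the generated text depend on a secret key. It is \emph{unbiased} if, averaged over the key, the text has exactly the model's distribution. The detector holds the key. It usually lacks the prompt, so it cannot compute the next-token prediction (NTP) distributions, and the text it receives may have been edited.

\citet{xie} proposed a particularly simple unbiased scheme. At step $t$, the vocabulary is split into a green list $\cG_t$ and a red list. Let $S_t$ be the probability that the NTP distribution gives to $\cG_t$. The decoder emits a green token if a shared coin $\zeta_t\sim U[0,1]$ satisfies $\zeta_t\le S_t$, and a red token otherwise. They derive this rule from maximal coupling. When a fraction $n^{-p}$ of $n$ tokens survives editing and the less likely color has probability $n^{-q}$, they find the detection boundary $2p+q=1$.

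That boundary limits the tests for one decoder, and there is good reason to expect other decoders to do better. The coin wastes every position where the model has no real choice, and the detector cannot tell which positions these are. Suppose that $H$ positions are fair choices and the others are forced. Then the coin needs $H\gg\sqrt n$ even for unedited text, whereas resampling the whole text until its keyed hash is small needs only $H\gg1$. How much of this advantage of coding across tokens survives editing?

We answer this question with sharp constants. Let the green masses $S_t$ be independent draws from a law $\pi$ that is symmetric about $1/2$, and let each token survive with probability $\eps$. The relevant feature of $\pi$ is
\begin{equation}\label{eq:J}
J(\pi)=1-2\,\E|S-S'|,\qquad S,S'\overset{\mathrm{i.i.d.}}{\sim}\pi .
\end{equation}

\begin{theorem}[Informal]
Consider all unbiased watermarks that are detected from token colors.
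\begin{enumerate}
\item For every $n$, $\pi$ and $\eps<1$, none retains more than $1/(1-\eps^2)$ times the information retained by maximal coupling. For every $\eps$, this factor is the best possible.
\item If $\eps\to0$, the best power at level $\alpha$ is $\Phi\big(\Phi^{-1}(\alpha)+\eps\sqrt{nJ(\pi)}\big)+o(1)$, where $\Phi$ is the standard normal distribution function. Maximal coupling attains it.
\item If a text with about $H$ fair choices undergoes about $k$ substitutions, where $\sqrt{k\log n}\ll H\ll k\ll n$, then the smallest level compatible with power tending to one is $\exp\{-(1+o(1))H^2/(4k)\}$. Maximal coupling cannot exceed the exponent $(1+o(1))H^2/(2n)+O(1)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Our Contributions.} The first two statements rest on a new entropy inequality, which charges a decoder for each departure from the color that the model favors. Unbiasedness fixes the distribution of the total charge, however the decoder uses its key. An explicit look-ahead decoder shows that the inequality is sharp and gives the third statement. We also treat detectors that read tokens rather than colors. For heavily edited text from a permutation-invariant model with top-$K$ sampling, we show that the largest possible gain over maximal coupling is of order $K$, whatever the vocabulary size.

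\section{Preliminaries}

\textbf{Limits of Unbiased Watermarking.}
On a two-letter vocabulary, the coin is the decoder of \citet{cgz}. For the Gumbel-max watermark \citep{aaronson}, \citet{li} obtain the boundary $2p+q=1$, and \citet{blanchet} extend it to growing vocabularies. These boundaries concern a fixed decoder. \citet{tsur} optimize the coupling for a single token. \citet{huang} and \citet{he} optimize over whole sequences, with closed-form answers for unedited text.

The closest lower bound is due to \citet{lattimore}. We borrow from him the device of modeling an uninformed detector by i.i.d.\ NTP distributions. His proof also uses minima of two independent NTP probabilities, as our Theorem~\ref{thm:vocab} does. His bound treats unedited text and decoders that handle each token separately with a fresh key, and it is not sharp in its constants. It does not cover schemes with memory, such as those built on error-correcting codes \citep{cg}.

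\medskip\noindent\textbf{Coding with Side Information.}
A decoder that sees future NTP distributions is an encoder with noncausal state in the sense of \citet{gp}, and forced tokens resemble stuck memory cells \citep{heegard}. \citet{wang} study the distribution-preserving version, and \citet{guo} derive a capacity of this type for language model watermarks. Such capacities are optimization problems over an auxiliary variable. We use the classical telescoping identity behind them. Our additions are a sharp explicit bound on the resulting expression for every $\pi$, and the exact power at a fixed level, which a capacity does not determine.

\medskip\noindent\textbf{Maximal Coupling.}
Write $+1$ for green and $-1$ for red. The decoder of \citet{xie} sets $X_t=1$ if $\zeta_t\le S_t$ and $X_t=-1$ otherwise. The edited color $Y_t$ equals $X_t$ with probability $\eps$ and is otherwise a fresh fair sign, independently across positions. The pivot $\zeta'_t$ is $\zeta_t$ if $Y_t=1$ and $1-\zeta_t$ if $Y_t=-1$. For text that is independent of the coins, the pivots are i.i.d.\ uniform. Define
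\[
b(u)=2\,\bP(S\ge u)-1,\qquad
c(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .
\]
Thus $c(x)$ is the Kullback--Leibler divergence of a sign with mean $x$ from a fair sign. Logarithms are natural, and the proofs are in the Appendix.

\begin{lemma}\label{lem:coin}
Let $D=\min(S,1-S)$ and let $D'$ be an independent copy. Then $b(1-u)=-b(u)$ almost everywhere, and $J(\pi)=\int_0^1b^2=2\,\E\min(D,D')$. For edited watermarked text, the pivots are i.i.d.\ with density $1+\eps b$, and the mutual information between coins and colors is
\[
\IMC:=I(\zeta_{1:n};Y_{1:n})=n\int_0^1c(\eps b(u))\,du\ \ge\ \tfrac12n\eps^2J(\pi).
\]
\end{lemma}

\section{Limits of Improving Maximal Coupling}

\textbf{Setup.} Let $S_1,\dots,S_n$ be i.i.d.\ with law $\pi$, symmetric about $1/2$. Symmetry is automatic when each green list is a uniformly random half of the vocabulary. The detector may know $\pi$ and $\eps$, but it does not observe the $S_t$.

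\begin{definition}\label{def:wm}
An \textbf{unbiased green/red watermark} is any joint law of a key $\xi$, the masses $S_{1:n}$, and colors $X_{1:n}\in\{\pm1\}^n$ such that
\begin{enumerate}
\item $\xi$ is independent of $S_{1:n}$;
\item given $S_{1:n}$ alone, the $X_t$ are independent with $\bP(X_t=1\mid S_{1:n})=S_t$.
\end{enumerate}
The colors are edited into $Y_{1:n}$ as above. A test $f(\xi,y)\in[0,1]$ has \textbf{level} $\alpha$ if $\E f(\xi,y)\le\alpha$ for every fixed $y$. Its \textbf{power} is $\E f(\xi,Y_{1:n})$.
\end{definition}

The key may lie in any standard Borel space. Every color may depend on the whole key and on all of $S_{1:n}$, and there is no computational restriction.

We call $I=I(\xi;Y_{1:n})$ the retained information. If a level-$\alpha$ test has power $\beta$, then data processing and Pinsker's inequality give
\begin{equation}\label{eq:test}
\beta\log(1/\alpha)\le I+\log2,\qquad \beta-\alpha\le\sqrt{I/2}.
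\end{equation}

\subsection{Detection}

Our first result holds at every text length.

\begin{theorem}\label{thm:factor}
For every $n$, $\pi$ and $0<\eps<1$, every unbiased green/red watermark satisfies
\[
I\ \le\ \frac{n\eps^2J(\pi)}{2(1-\eps^2)}\ \le\ \frac{\IMC}{1-\eps^2}.
\]
\end{theorem}

For fixed $\pi$ and $\eps$, Stein's lemma shows that a test on the pivots attains the exponent $\IMC/n$ per token. Hence, as the level tends to zero and the power to one, a redesign can save at most a fraction $\eps^2$ of the tokens needed for detection. If half of the tokens are substituted, the saving is at most $25\%$.

\medskip\noindent\textbf{The Power Envelope.}
In the sparse regime $\eps\to0$, the factor tends to one. This alone does not settle the comparison at a fixed level such as $\alpha=0.01$, because experiments with equal divergence can have very different power curves. The next theorem settles it.

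\begin{theorem}[Exact optimality]\label{thm:envelope}
Fix $\alpha\in(0,1)$. Let $\eps_n\to0$, and let $\pi_n$ satisfy $n\eps_n^2J(\pi_n)\to\theta^2$ with $\theta\in[0,\infty]$. The supremum of the power, over all unbiased green/red watermarks and all level-$\alpha$ tests, converges to
\[
\Phi\big(\Phi^{-1}(\alpha)+\theta\big).
\]
Maximal coupling attains this limit with the test that rejects for large $\sum_tb(\zeta'_t)$.
\end{theorem}

The competing decoders may be tailored to $n$, $\pi_n$, $\eps_n$ and $\alpha$. The coin uses none of them, although the optimal score $b$ depends on $\pi_n$.

\medskip\noindent\textbf{Detection Boundary.}
\citet{xie} suggest accounting for deterministic positions as though they had been edited. This accounting turns out to be exact for the best possible watermark. Let $F_n$ be the empirical distribution function of the pivots. Higher criticism \citep{dj} is the statistic
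\[
\mathrm{HC}_n=\sup_{0<u\le1/2}\frac{\sqrt n\,(F_n(u)-u)}{\sqrt{u(1-u)}}.
\]

\begin{corollary}\label{cor:boundary}
Let $p>0$, $q,s\ge0$ and $\eps_n=n^{-p}$. Suppose that $\min(S,1-S)$ equals $n^{-q}/2$ with probability $n^{-s}$ and is zero otherwise.
\begin{enumerate}
\item If $2p+q+2s>1$, then for every unbiased green/red watermark and every test, the two error probabilities sum to at least $1-o(1)$.
\item If $2p+q+2s<1$, then both error probabilities vanish for maximal coupling with the test $\mathrm{HC}_n>\log n$.
\end{enumerate}
\end{corollary}

At $s=0$, the boundary $2p+q=1$ therefore holds for all decoders. For $s>0$, a detector that could discard the deterministic positions would succeed whenever $2p+q+s<1$. No code recovers any part of this polynomial loss.

\subsection{Decoding with Look-Ahead}

We now show that the factor in Theorem~\ref{thm:factor} can be gained. Call position $t$ \emph{forced} if $S_t\in\{0,1\}$. Algorithm~\ref{alg:best} holds $M$ coin sequences and uses the one that happens to agree best with the forced colors. The detector pays for $M$ comparisons, but the forced positions now supply evidence. The idea is adapted from opportunistic writing on dirty paper \citep{costa,liu}.

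\begin{algorithm}[ht]
\caption{Maximal Coupling with the Best of $M$ Coin Sequences}\label{alg:best}
\begin{algorithmic}
\STATE \textbf{Input:} masses $S_{1:n}$; key of i.i.d.\ uniform coins $(\zeta^j_t)_{j\le M,\,t\le n}$
\STATE Set $A^j_t=1$ if $\zeta^j_t\le1/2$, and $A^j_t=-1$ otherwise.
\STATE Let $j^*$ be the first index maximizing $\sum_{t\text{ forced}}A^j_t(2S_t-1)$.
\STATE Set $X_t=1$ if $\zeta^{j^*}_t\le S_t$, and $X_t=-1$ otherwise.
\STATE \textbf{Detection:} reject when $\max_j\sum_{t=1}^nA^j_tY_t$ is large.
\end{algorithmic}
\end{algorithm}

The choice of $j^*$ ignores the coins at unforced positions. Given $S_{1:n}$ and $j^*$, these coins are still i.i.d.\ uniform, so the decoder is exactly unbiased for every sequence $S_{1:n}$. We analyze it under
\[
\pi_\Delta=\Delta\,\delta_{1/2}+\tfrac{1-\Delta}{2}(\delta_0+\delta_1),
\qquad\text{for which}\qquad J(\pi_\Delta)=\Delta^2,\quad \IMC=n\,c(\eps\Delta).
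\]

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\eps=\eps_n\in(0,1)$ be bounded away from zero and let $\Delta=\Delta_n=o(1-\eps^2)$. Suppose that
\[
L:=\frac{n\eps^2\Delta^2}{2(1-\eps^2)}\quad\text{satisfies}\quad \frac{L}{\log n}\to\infty .
\]
Under $\pi_\Delta$, Algorithm~\ref{alg:best} with a suitable $M$ and threshold has level $e^{-(1-o(1))L}$ and power tending to one. Consequently, its retained information is $(1+o(1))L=(1+o(1))\IMC/(1-\eps^2)$.
\end{theorem}

By Theorem~\ref{thm:factor} and \eqref{eq:test}, no unbiased green/red watermark with power tending to one has an exponent above $(1+o(1))L$. Taking $\Delta=n^{-1/4}$ shows that $1/(1-\eps^2)$ is the best constant for each fixed $\eps$. At a substitution rate of $10\%$, it is about $5.3$.

\medskip\noindent\textbf{Light Editing.}
Let $H=n\Delta$ be the expected number of fair choices and $k=n(1-\eps)$ the expected number of substitutions. When $\eps\to1$, we have $L\sim H^2/(4k)$ and $\IMC\sim H^2/(2n)$. Thus the best watermark needs entropy of about the square root of the \emph{number of edits}, whereas maximal coupling needs the square root of the \emph{length}. Concretely, let $\Delta=n^{-s}$ and $1-\eps=n^{-r}$ with $0<r<s<1$. The optimal boundary is then $2s=1+r$, while maximal coupling is powerless once $2s>1$.

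\subsection{Detection from the Tokens Themselves}

We finally drop the restriction to colors. Let $\cW$ be any finite vocabulary. Let the NTP distributions $P_1,\dots,P_n$ be i.i.d.\ with an arbitrary law $\Pi$ and mean $\mu$, and discard tokens with $\mu_w=0$. An \emph{unbiased watermark} is any joint law in which $\xi$ is independent of $P_{1:n}$ and, given $P_{1:n}$, the text $X_{1:n}$ has law $\bigotimes_tP_t$. The editor keeps each token with probability $\eps$ and otherwise substitutes a fresh draw from $\mu$. For independent $P,P'\sim\Pi$, define
\[
\mathcal J(\Pi)=\sum_{w\in\cW}\frac{\E\min(P_w,P'_w)}{\mu_w}-1 .
\]
For uniform $\mu$, the sum is $|\cW|$ times the probability that a maximal coupling of $P$ and $P'$ agrees. For two symmetric letters, $\mathcal J$ reduces to \eqref{eq:J}.

\begin{theorem}\label{thm:vocab}
For every $\cW$, $\Pi$, $n$ and $0<\eps\le1/16$, every unbiased watermark satisfies
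\[
I(\xi;Y_{1:n})\le\frac{n\eps^2\mathcal J(\Pi)}{2(1-2\sqrt\eps)} .
\]
\end{theorem}

\begin{corollary}\label{cor:topk}
Let $|\cW|$ be even and let $\Pi$ be invariant under permutations of $\cW$. Suppose that each $P$ is supported on at most $K$ tokens.
\begin{enumerate}
\item For $\eps\le1/16$, no unbiased watermark retains more than $8K/(1-2\sqrt\eps)$ times the information of maximal coupling with independent, uniformly random half-vocabulary lists. For some such $\Pi$, a factor $(K-1)^2/(2K-1)$ is attained as $\eps\to0$.
\item Let $\eps=n^{-p}$, $K=O(n^a)$ and $1-\max_wP_w=O(n^{-q})$, with $p>0$ and $a,q\ge0$. If $\max\{p+q,\,2p+q-a\}>1$, then $I\to0$ uniformly over unbiased watermarks.
\end{enumerate}
\end{corollary}

\citet{blanchet} find the detectable region $\max\{p+q,\,2p+q-a\}<1$ for the Gumbel-max pivots, when the residual mass is spread over order $n^a$ tokens. Under our substitution model, the second part shows that no unbiased watermark moves this boundary.

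\medskip\noindent\textbf{Practical Considerations.}
Our lower bounds use NTP distributions that do not depend on the emitted tokens. They therefore rule out better guarantees over any class of language models containing these instances. They do not exclude gains on a particular model with additional structure, or by a detector that knows the prompt. The positive results index the coins by position, as in the theoretical setup of \citet{xie}. Algorithm~\ref{alg:best} needs look-ahead and a long key, and we offer it only to show that the bound is sharp.

\section{Conclusions}

Among unbiased watermarks read through a green/red partition, the worst-case loss from using one independent coin per token is exactly the factor $1/(1-\eps^2)$. Under heavy editing the loss disappears, even at the level of the full power curve. Under very light editing it can be polynomial. For heavily edited text, any real improvement in our model must therefore come from distinguishing more than two classes of tokens. We have bounded that improvement but have not determined the exact power envelope for a general vocabulary.

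\appendix
\section{Appendix}

\subsection{Relative Entropy and the Coin}

Each variable below has a reference law, which is uniform unless stated otherwise. Vectors have the product reference law. We write $\KL(Z)$ for the divergence of the law of $Z$ from its reference, $\KL(Z\mid U)$ for the average divergence of its conditional law, and $\E_0$ for expectation under the reference. For bounded $F$, the variational formula states that
\begin{equation}\label{eq:dv}
\E F(Z)-\KL(Z)\le\log\E_0e^F,
\end{equation}
with equality when $Z$ has density proportional to $e^F$.

We also use the identity behind the converse of \citet{gp}. Let the $Y_t$ take finitely many values, with references of full support, and let $\KL(R_{1:n})<\infty$. With $U_t=(Y_{1:t-1},R_{t+1:n})$,
\begin{equation}\label{eq:gp}
\KL(Y_{1:n})-\KL(R_{1:n})=\sum_{t=1}^n\big[\KL(Y_t\mid U_t)-\KL(R_t\mid U_t)\big].
\end{equation}
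Indeed, by the chain rule the $t$th term is $\KL(Y_{1:t},R_{t+1:n})-\KL(Y_{1:t-1},R_{t:n})$. All these divergences are finite, since each $Y_t$ adds a bounded amount.

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Symmetry of $\pi$ gives $b(1-u)=-b(u)$ almost everywhere, and $b(u)=\bP(D\ge u)$ for $0<u<1/2$. Hence $\int b^2=2\int_0^{1/2}\bP(D\ge u)^2du=2\,\E\min(D,D')$. Also,
\[
\int_0^1b^2=\E\int_0^1\sign(S-u)\sign(S'-u)\,du=1-2\,\E|S-S'|.
\]
The pairs $(\zeta_t,Y_t)$ are i.i.d., $Y_t$ is fair, and $\E[Y_t\mid\zeta_t=u]=\eps b(u)$. This gives the formula for $\IMC$, and $c(x)\ge x^2/2$ gives the inequality. The density of a pivot at $u$ is $\frac12(1+\eps b(u))+\frac12(1-\eps b(1-u))=1+\eps b(u)$.
\end{proof}

\subsection{Proof for the Information Bound}

For $\tau\in[-1,1]$ and $x\in\{\pm1\}$, define the charge $\Gamma$ and its price $\kappa_\eps$ by
\[
\Gamma(\tau,x)=4|\tau|\,\one_{\{x\tau<0\}},\qquad \kappa_\eps=\frac{\eps^2}{2(1-\eps^2)} .
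\]
For vectors, put $\Gamma_n(\tau,x)=\sum_t\Gamma(\tau_t,x_t)$. Let $N_\eps F(x)=\E[F(Y)\mid X=x]$ be the editing operator on $\{\pm1\}^n$. It satisfies $N_\eta N_\rho=N_{\eta\rho}$.

\subsubsection{Unbiasedness Fixes the Charge.}

\begin{lemma}\label{lem:budget}
Every unbiased green/red watermark can be extended by a vector $T$, uniform on $[-1,1]^n$ and independent of $\xi$, such that $\E\,\Gamma_n(T,X)=nJ(\pi)$ and $\Var\Gamma_n(T,X)\le4nJ(\pi)$.
\end{lemma}

\begin{proof}
Let $Q:[-1,1]\to[0,1]$ be nondecreasing and map the uniform law to $\pi$. Using fresh randomness, draw each $T_t$ from the conditional law of a uniform variable given that its image under $Q$ is $S_t$. Then $T$ is uniform and independent of $\xi$. By unbiasedness, the pairs $(T_t,X_t)$ are i.i.d.\ with $\bP(X_t=1\mid T_t)=Q(T_t)$.

This law is the same for all watermarks, so we may compute with the coin. Given $\zeta_t=u$, we have $X_t=1$ exactly when $Q(T_t)\ge u$. This event is an upper interval of probability $(1+b(u))/2$, so up to a null set it is $\{T_t>-b(u)\}$. Therefore
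\[
\E[\Gamma(T_t,X_t)\mid\zeta_t=u]=\tfrac12\int_0^{|b(u)|}4\tau\,d\tau=b(u)^2 .
\]
Integrating over $u$ gives the mean. The variance bound follows from $\Gamma^2\le4\Gamma$.
\end{proof}

\subsubsection{The Entropy Inequality.}

\begin{lemma}\label{lem:entropy}
Let $(T,X)$ have any law on $[-1,1]^n\times\{\pm1\}^n$, and let $Y$ be the edited version of $X$, with $0<\eps<1$. Then
\begin{equation}\label{eq:entropy}
\KL(Y)\le\KL(T)+\kappa_\eps\,\E\,\Gamma_n(T,X).
\end{equation}
Consequently, for uniform $T$ and every $F:\{\pm1\}^n\to\mathbb R$,
\begin{equation}\label{eq:dual}
\E\exp\Big(\max_x\big[N_\eps F(x)-\kappa_\eps\Gamma_n(T,x)\big]\Big)\le\E_0e^F .
\end{equation}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_\eps$ and assume $\KL(T)<\infty$. First let $n=1$. After changing the signs of both $T$ and $X$ if necessary, $m=\E X\ge0$. For $a\ge0$, put $G(\tau)=\max_x[ax-\kappa\Gamma(\tau,x)]$. Then $G(\tau)=a$ for $\tau\ge0$, and $G(\tau)=\max(-a,\,a-4\kappa|\tau|)$ for $\tau<0$. Thus
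\[
\E_0e^G\le\cosh a+\frac{e^{-a}}2\int_0^{a/(2\kappa)}\big(e^{2a-4\kappa\tau}-1\big)d\tau
=\cosh a+\frac{\sinh a-ae^{-a}}{4\kappa}.
\]
We have $\sinh a-ae^{-a}\le2(\cosh a-1)$, because the right side minus the left vanishes at $0$ and has derivative $\sinh a-ae^{-a}\ge0$. Since $1+1/(2\kappa)=\eps^{-2}$, it follows that
\[
\E_0e^G\le1+\frac{\cosh a-1}{\eps^2}\le\cosh(a/\eps),
\]
where the last step compares power series. Now take $a=\eps v$ with $v\ge0$. By \eqref{eq:dv},
\[
v\eps m-\kappa\,\E\,\Gamma(T,X)\le\E G(T)\le\KL(T)+\log\cosh v .
\]
Since $\sup_{v\ge0}[v\eps m-\log\cosh v]=c(\eps m)=\KL(Y)$, this proves \eqref{eq:entropy} for $n=1$.

For general $n$, use \eqref{eq:gp} with $R=T$. The edit at position $t$ is independent of $(U_t,T_t,X_t)$. The case $n=1$, applied conditionally on $U_t$, therefore bounds the $t$th term by $\kappa\,\E\,\Gamma(T_t,X_t)$. Summing proves \eqref{eq:entropy}.

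For \eqref{eq:dual}, let $G(\tau)$ now denote the maximum appearing there. Give $T$ density proportional to $e^G$, and let $X$ be the first maximizer. Then \eqref{eq:dv} and \eqref{eq:entropy} yield
\[
\log\E_0e^G=\E F(Y)-\kappa\,\E\,\Gamma_n(T,X)-\KL(T)\le\E F(Y)-\KL(Y)\le\log\E_0e^F.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Take $T$ from Lemma~\ref{lem:budget}, apply \eqref{eq:entropy} conditionally on $\xi$, and average. We have $\KL(T\mid\xi)=0$. Since $Y$ is marginally uniform, $\KL(Y\mid\xi)=I$. Hence $I\le\kappa_\eps nJ(\pi)$. The second inequality follows from Lemma~\ref{lem:coin}.
\end{proof}

\subsection{Proof for the Power Envelope}

We split the editing into two stages. One stage smooths the test, and we apply \eqref{eq:dual} to the other.

\subsubsection{Smoothing a Test.}

The following lemma uses an approximate, discrete form of the Gaussian gradient bound of \citet{bl}. The treatment of small Fourier coefficients follows the proof of the $2/\pi$ theorem of \citet{kkmo}. We need the mean central limit theorem \citep{goldstein}: if $W_t$ are independent and centered with total variance one, and $Z$ is standard normal, then
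\begin{equation}\label{eq:clt}
\Big|\E\, G\Big(\sum_tW_t\Big)-\E\, G(Z)\Big|\le\sum_t\E|W_t|^3\qquad\text{for every 1-Lipschitz }G .
\end{equation}

\begin{lemma}\label{lem:smooth}
Fix $\gamma\in(0,1/2)$. There is a constant $C$, depending only on $\gamma$, with the following property. Let $f:\{\pm1\}^n\to[\gamma,1-\gamma]$, let $0<\rho\le1/2$, and put $h=\Phi^{-1}(N_\rho f)$. Then for all $x$, all $\eta\in[0,1]$ and all $\lambda>0$,
\begin{align}
\big|N_\eta h(x)-\Phi^{-1}(N_{\eta\rho}f(x))\big|&\le C\rho,\label{eq:sa}\\
\frac1\lambda\log\E_0e^{\lambda h}&\le\Phi^{-1}(\E_0f)+C\sqrt\rho+\frac{\lambda\rho^2}{2}(1+C\sqrt\rho).\label{eq:sb}
\end{align}
\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. Let $g=N_\rho f$, and let $\partial_tg(x)$ be half the difference between the values of $g$ at $x_t=1$ and at $x_t=-1$. Fix $x$, and let $Y$ be its edited version with survival probability $\rho$. The variables $\chi_t=(Y_t-\rho x_t)/\sqrt{1-\rho^2}$ are independent, centered, of variance one, and bounded by $\sqrt3$. Put $a_t=\E[f(Y)\chi_t]$. Writing $f$ as an affine function of its $t$th argument shows that
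\[
\partial_tg(x)=\frac{\rho\,a_t}{\sqrt{1-\rho^2}} .
\]
By Bessel's inequality, $\sum_ta_t^2\le\Var f(Y)\le1/4$. So $\sum_t(\partial_tg(x))^2\le\rho^2$ for every $x$. By the Efron--Stein inequality, $g$ has variance at most $\rho^2$ under every product law. Since $\Phi^{-1}$ is Lipschitz on $[\gamma,1-\gamma]$, this proves \eqref{eq:sa}.

We next sharpen the gradient bound outside a small set of coordinates. Let $B_x=\{t:|a_t|>\sqrt\rho\}$, so that $|B_x|\le1/\rho$, and let $\sigma^2=\sum_{t\notin B_x}a_t^2$. If $\sigma>0$, put $W=\sigma^{-1}\sum_{t\notin B_x}a_t\chi_t$ and $z=-h(x)$. Let $\varphi$ be the normal density. Then $\E(Z-z)_+=\varphi(z)-zg(x)$. Using $0\le f\le1$ and \eqref{eq:clt}, we get
\[
\sigma=\E[f(Y)W]\le zg(x)+\E(W-z)_+\le\varphi(h(x))+\frac{\sqrt{3\rho}}{\sigma}.
\]
As $\varphi(h(x))\ge1/C$, this implies $\sigma\le\varphi(h(x))(1+C\sqrt\rho)$, which also holds if $\sigma=0$. By the mean value theorem and $|\partial_tg|\le\rho$, we have $|\partial_th(x)|\le(1+C\rho)|\partial_tg(x)|/\varphi(h(x))$. Hence, for every $x$,
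\begin{equation}\label{eq:grad}
\sum_{t\notin B_x}(\partial_th(x))^2\le\rho^2(1+C\sqrt\rho),\qquad \sum_{t=1}^n(\partial_th(x))^2\le C\rho^2 .
\end{equation}

We finish with Herbst's argument. Let $V\in\{\pm1\}^n$ have density proportional to $e^{\lambda h}$. Subadditivity of entropy \citep[Chapter~4]{blm} states that $\KL(V)\le\sum_t\KL(V_t\mid V_{-t})$, where $V_{-t}$ omits coordinate $t$. Given $V_{-t}$, the sign $V_t$ has mean $\tanh(\lambda\partial_th(V))$. The function $c(\tanh u)$ is at most $\log2$. It is also at most $u^2/2$, since its derivative is $u/\cosh^2u$. Splitting the sum according to $B_V$ and using \eqref{eq:grad} gives
\[
\KL(V)\le\frac{\lambda^2\rho^2}{2}(1+C\sqrt\rho)+\min\{C\lambda^2\rho^2,\ 1/\rho\}.
\]
The derivative of $\lambda^{-1}\log\E_0e^{\lambda h}$ in $\lambda$ is $\KL(V)/\lambda^2$, and its limit at $\lambda=0$ is $\E_0h$. Moreover,
\[
\int_0^\infty\min\Big\{C\rho^2,\frac1{\rho\lambda^2}\Big\}d\lambda=2\sqrt{C\rho}.
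\]
Integrating, and bounding $\E_0h$ by \eqref{eq:sa} with $\eta=0$, proves \eqref{eq:sb}.
\end{proof}

\subsubsection{Exact Optimality.}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Write $\eps=\eps_n$ and $J=J(\pi_n)$. Calibrate the test based on $\sum_tb(\zeta'_t)$ to have size exactly $\alpha$, randomizing on ties. If $\theta=0$, both claims follow from Theorem~\ref{thm:factor} and Pinsker's inequality.

Suppose that $\theta>0$, so that $nJ\to\infty$. The summands $b(\zeta'_t)$ are i.i.d.\ and bounded by one. Under the null they have mean $0$ and variance $J$. Under the alternative, by Lemma~\ref{lem:coin}, they have mean $\eps J$ and variance $J-\eps^2J^2$. Lindeberg's theorem gives the limiting power $\Phi(\Phi^{-1}(\alpha)+\theta)$.

It remains to prove the upper bound for $0<\theta<\infty$. Take any watermark and any level-$\alpha$ test $f$, and fix $\gamma\in(0,1/2)$ with $\alpha+\gamma<1$. Set
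\[
f_\xi=\gamma+(1-2\gamma)f(\xi,\cdot),\quad \alpha_\xi=\E_0f_\xi,\quad
\rho=\sqrt\eps,\quad h_\xi=\Phi^{-1}(N_\rho f_\xi),\quad\lambda=\theta/\eps .
\]
Then $\E\alpha_\xi\le\alpha+\gamma$, and the power of $f$ is at most $\E N_\eps f_\xi(X)+\gamma$.

Take $T$ from Lemma~\ref{lem:budget}. For each value of $\xi$, apply \eqref{eq:dual} with survival probability $\rho$ and $F=\lambda h_\xi$. Since $T$ is independent of $\xi$, Markov's inequality shows that, with probability at least $1-\eps$,
\[
\lambda N_\rho h_\xi(x)\le\log\E_0e^{\lambda h_\xi}+\kappa_\rho\Gamma_n(T,x)+\log(1/\eps)\qquad\text{for all }x .
\]
In particular this holds at $x=X$, however $X$ was chosen. Divide by $\lambda$ and apply Lemma~\ref{lem:smooth} with $\eta=\rho$:
\[
\Phi^{-1}(N_\eps f_\xi(X))\le\Phi^{-1}(\alpha_\xi)+\frac\theta2+\frac{\eps^2\,\Gamma_n(T,X)}{2\theta(1-\eps)}+C(1+\theta)\eps^{1/4}+\frac{\eps\log(1/\eps)}{\theta}.
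\]
By Lemma~\ref{lem:budget}, $\eps^2\Gamma_n(T,X)$ has mean tending to $\theta^2$ and variance at most $4n\eps^4J\to0$. Thus, with probability $1-o(1)$, the right side is at most $\Phi^{-1}(\alpha_\xi)+\theta+o(1)$. Both error terms are uniform over watermarks and tests.

The map $u\mapsto\Phi(\Phi^{-1}(u)+\theta)$ is increasing and concave, as its derivative is $\exp(-\theta\Phi^{-1}(u)-\theta^2/2)$. By Jensen's inequality, the power is at most
\[
\Phi\big(\Phi^{-1}(\alpha+\gamma)+\theta\big)+\gamma+o(1).
\]
Let $n\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
By Lemma~\ref{lem:coin}, $J=n^{-q-2s}$. The first part follows from Theorem~\ref{thm:factor} and \eqref{eq:test}. For the second, $\mathrm{HC}_n=O_{\bP}(\sqrt{\log\log n})$ when the pivots are i.i.d.\ uniform \citep{jaeschke}, so the level vanishes. Under the alternative, put $u=n^{-q}/2$. Then $nF_n(u)$ is binomial with success probability $u(1+n^{-p-s})$. The standardized deviation at $u$ has mean at least $n^{(1-2p-q-2s)/2}/\sqrt2$ and variance at most $4$. By Chebyshev's inequality, it exceeds $\log n$ with probability tending to one.
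\end{proof}

\subsection{Proof for the Look-Ahead Decoder}

We use two standard bounds for a sum $B_m$ of $m$ fair signs. For $0\le k\le m$, we have $\bP(B_m\ge k)\le e^{-mc(k/m)}$. If $k$ is also an integer with the parity of $m$, then $\bP(B_m=k)\ge e^{-mc(k/m)}/(m+1)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\omega=\eps^2\Delta/(1-\eps^2)$. Then
\[
\omega\to0,\qquad \Delta\to0,\qquad \eps(\omega+\Delta)=\omega/\eps,\qquad L=n\omega\Delta/2,\qquad n\Delta\to\infty .
\]
Let $m$ be the number of forced positions. Since $n-m$ is binomial, $(n-m)/(n\Delta)\to1$ in probability.

\emph{Choice of $M$.} Condition on $S_{1:n}$, with $m\ge n(1-2\Delta)$. The $M$ sums compared by the decoder are independent copies of $B_m$. Let $k$ be the least integer that is at least $n\omega$ and has the parity of $m$. Then $k/m=\omega+O(\omega\Delta+1/n)$. Since $c'(x)=O(x)$ near zero,
\[
mc(k/m)\le nc(\omega)+O(n\omega^2\Delta+1)=nc(\omega)+o(L).
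\]
Also $\log(m+1)=o(L)$. So there is a deterministic sequence $\delta_n\to0$, with $\delta_nL\to\infty$, such that $\bP(B_m\ge n\omega)\ge e^{-nc(\omega)-\delta_nL}$ for all these $m$. Take $M=\lceil e^{nc(\omega)+2\delta_nL}\rceil$. The selected sum is then at least $n\omega$, except with probability at most $\exp(-e^{\delta_nL})\to0$.

\emph{Power.} At an unforced position $S_t=1/2$, so $X_t=A^{j^*}_t$. Therefore $\sum_tA^{j^*}_tX_t\ge n\omega+(n-m)$ with probability tending to one. Given everything except the edits, $\sum_tA^{j^*}_tY_t$ has mean $\eps\sum_tA^{j^*}_tX_t$ and variance
\[
n(1-\eps^2)=\frac{\eps^2(n\Delta)^2}{2L}=o\big((n\Delta)^2\big).
\]
Hence there is a deterministic $z=\eps(\omega+\Delta)-o(\Delta)=\omega/\eps-o(\Delta)$ such that the test with threshold $nz$ has power tending to one.

\emph{Level.} For any fixed text, each of the $M$ statistics is distributed as $B_n$. So the level is at most $Me^{-nc(z)}$. Since $\omega/\eps-\omega=\eps\Delta/(1+\eps)$, we have $z\ge\omega$ for large $n$. The function $c(x)-x^2/2$ is nondecreasing on $[0,1]$, and therefore
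\[
n\big(c(z)-c(\omega)\big)\ge\frac n2(z^2-\omega^2)\ge\frac{n\omega^2(1-\eps^2)}{2\eps^2}-o(n\omega\Delta)=L-o(L).
\]
As $\log M=nc(\omega)+o(L)$, the level is at most $e^{-(1-o(1))L}$.

Finally, \eqref{eq:test} gives $I\ge(1-o(1))L$, Theorem~\ref{thm:factor} gives $I\le L$, and $\IMC=nc(\eps\Delta)\sim(1-\eps^2)L$.
\end{proof}

\subsection{Proof for General Vocabularies}

Put $\psi(v)=e^v-1-v$ and $\phi(\ell)=\ell\log\ell-\ell+1$, and write $v^+$ and $v^-$ for the positive and negative parts of $v$. We use Young's inequality $a(\ell-1)\le\phi(\ell)+\psi(a)$, and the bound $\phi(\ell)\ge(1-\ell)^2/2$ on $[0,1]$. For $\eps\le1/3$ and $v\ge\log(1-\eps)$, we also have
\begin{equation}\label{eq:elem}
\psi(\eps v^+)\le\eps^2\psi(v),\qquad
\frac{(v^-)^2}{2}\le\frac{\psi(v)}{1-\eps},\qquad
|\eps v+\psi(\eps v^+)|\le\eps\sqrt{\frac{2\psi(v)}{1-\eps}} .
\end{equation}
The first follows from the power series, and the second from $\psi''\ge1-\eps$. For $v<0$, the third restates the second. For $v\ge0$, its left side is $e^{\eps v}-1\le3\eps(e^{v/3}-1)$. Moreover $9(e^{v/3}-1)^2\le2\psi(v)$, because the coefficients of $v^j/j!$ satisfy $9(2^j-2)/3^j\le2$ for $j\ge2$.

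\begin{proof}[Proof of Theorem~\ref{thm:vocab}]
Apply \eqref{eq:gp} conditionally on $\xi$, with $R_t=P_t$ and references $\Pi$ and $\mu$. Averaging over $\xi$ gives
\[
I(\xi;Y_{1:n})=\sum_t\big[I(U_t;Y_t)-I(U_t;P_t)\big],\qquad U_t=(\xi,Y_{1:t-1},P_{t+1:n}),
\]
with all terms finite. We bound one term and drop the index $t$.

Let $\ell(u,P)$ be the density of $(U,P)$ with respect to the product of its marginals, and let $k_w(u,P)=\bP(X=w\mid U=u,P)$. From now on, $\E$ refers to this product law, and $\E_U$ and $\E_P$ integrate out one factor. We have $I(U;P)=\E\phi(\ell)$ and $\E_U\ell=1$. Unbiasedness gives $\E_U[\ell k_w]=P_w$. Define
\[
v_w(u)=\log\frac{\bP(Y=w\mid U=u)}{\mu_w}\ge\log(1-\eps),\qquad \Psi=\sum_w\mu_w\E\psi(v_w).
\]
Then $\mu_w(e^{v_w}-1)=\eps\,\E_P[\ell k_w-P_w]$. Also $\E e^{v_w}=1$, so $\E v_w=-\E\psi(v_w)$. Hence
\begin{equation}\label{eq:IUY}
I(U;Y)=\sum_w\mu_w\E[v_we^{v_w}]=\eps\sum_w\E\big[v_w(\ell k_w-P_w)\big]-\Psi .
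\end{equation}

\emph{Step 1: truncating the density.} Let
\[
m_w(P)=\E_U[(\ell-1)^+k_w]\in[0,P_w],\qquad m(P)=\sum_wm_w(P)=\E_U(1-\ell)^+ .
\]
Put $r_w=\one_{\{P_w>\sqrt\eps\}}m_w/m$, with $r_w=0$ if $m=0$. Then $r_w\le\min(1,P_w/\sqrt\eps)$. Define
\[
z_w=\min(\ell,1)k_w+(1-\ell)^+r_w\in[0,1],\qquad
\bar z_w=\E_Uz_w=P_w-m_w\one_{\{P_w\le\sqrt\eps\}} .
\]
With these definitions,
\begin{equation}\label{eq:split}
\ell k_w-P_w=(z_w-\bar z_w)+(\ell-1)^+k_w-(1-\ell)^+r_w-m_w\one_{\{P_w\le\sqrt\eps\}} .
\end{equation}

\emph{Step 2: the overlap bound.} Let $Z_w(u)=\E_P[z_w-\bar z_w]/\mu_w$, and let primes denote evaluation at an independent copy $P'$. Since $z_w$ and $z'_w$ lie in $[0,1]$,
\[
\Cov_U(z_w,z'_w)\le\min(\bar z_w,\bar z'_w)\big(1-\max(\bar z_w,\bar z'_w)\big)
\le\frac{\min(P_w,P'_w)-P_wP'_w}{1-\sqrt\eps}.
\]
For the last step, note that $\min(\bar z_w,\bar z'_w)\le\min(P_w,P'_w)$. If $\max(P_w,P'_w)>\sqrt\eps$, then $\max(\bar z_w,\bar z'_w)=\max(P_w,P'_w)$. Otherwise $1-\max(P_w,P'_w)\ge1-\sqrt\eps$. Averaging over $P$ and $P'$, dividing by $\mu_w$, and summing gives
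\begin{equation}\label{eq:Z}
\sum_w\mu_w\E Z_w^2\le\frac{\mathcal J(\Pi)}{1-\sqrt\eps}.
\end{equation}

\emph{Step 3: the four contributions.} Insert \eqref{eq:split} into \eqref{eq:IUY}. The first term contributes $\sum_w\mu_w\E[\eps v_wZ_w]$. For the second, use Young's inequality, $\sum_wk_w=1$, and $\E_P[k_w\one_{\{\ell>1\}}]\le\E_Pz_w\le\mu_w(1+Z_w)$. Together with \eqref{eq:elem}, these give
\[
\eps\sum_w\E[v_w(\ell-1)^+k_w]\le\E[\phi(\ell)\one_{\{\ell>1\}}]+\eps^2\Psi+\sum_w\mu_w\E[\psi(\eps v_w^+)Z_w].
\]
For the third, use $r_w\le P_w/\sqrt\eps$, then $xy\le(x^2+y^2)/2$ and \eqref{eq:elem}:
\[
-\eps\sum_w\E[v_w(1-\ell)^+r_w]\le\sum_w\E\big[P_w\sqrt\eps\,v_w^-(1-\ell)^+\big]
\le\E[\phi(\ell)\one_{\{\ell<1\}}]+\frac{\eps\Psi}{1-\eps}.
\]
The fourth contributes at most $\eps\Psi$, because $-\E v_w=\E\psi(v_w)$ and $\E m_w\le\mu_w$.

The two terms involving $\phi$ add up to $I(U;P)$. Bound the two terms involving $Z_w$ together, using the last part of \eqref{eq:elem}, the Cauchy--Schwarz inequality and \eqref{eq:Z}. Since $\eps^2+\eps/(1-\eps)+\eps\le3\eps$, we obtain
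\[
I(U;Y)-I(U;P)\le\eps\sqrt{\frac{2\Psi\,\mathcal J(\Pi)}{(1-\eps)(1-\sqrt\eps)}}-(1-3\eps)\Psi
\le\frac{\eps^2\mathcal J(\Pi)}{2(1-\eps)(1-\sqrt\eps)(1-3\eps)},
\]
where the last step maximizes over $\Psi\ge0$. For $\eps\le1/16$, the product of the three factors in parentheses is at least $1-\sqrt\eps-4\eps\ge1-2\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topk}]
Put $d=1-\max_wP_w$, and define $d'$ likewise from $P'$. By invariance, $\mu$ is uniform and $\mathcal J(\Pi)+1=\E\sum_{w,w'}\min(P_w,P'_{w'})$. Single out one most likely token of each distribution. This pair contributes $1-\max(d,d')$ to the double sum. Pairs containing exactly one of the two contribute at most $d+d'$, and the remaining pairs at most $(K-1)\min(d,d')$. Hence
\begin{equation}\label{eq:JK}
\mathcal J(\Pi)\le K\,\E\min(d,d').
\end{equation}

For the first part, let $\pi$ be the law of the mass $S$ of a random half-vocabulary list, and let $D=\min(S,1-S)$. Always $D\le d$. For distinct $w$ and $w'$, the probability that $w$ is green and $w'$ is red is at least $1/4$. So
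\[
\E[D\mid P]\ge\E[S(1-S)\mid P]\ge\tfrac14\Big(1-\sum_wP_w^2\Big)\ge\frac d4 .
\]
Since $\min(D,D')\ge DD'/\max(d,d')$, with $0/0=0$, Lemma~\ref{lem:coin} and \eqref{eq:JK} give
\[
J(\pi)\ge\tfrac18\,\E\min(d,d')\ge\frac{\mathcal J(\Pi)}{8K}.
\]
By invariance, $S$ is independent of the list. Moreover, given the list, the coin and its own color, the edited token is uniform among the tokens of that color. Maximal coupling therefore retains exactly $n\int c(\eps b)\ge n\eps^2J(\pi)/2$, and Theorem~\ref{thm:vocab} gives the stated factor.

For the example, let $P$ be uniform on a random $K$-subset. The Gumbel-max decoder gives each token an independent uniform label and emits the token of the subset with the largest label. The label of the edited token has density $1+\eps(Ku^{K-1}-1)$. As $\eps\to0$, the retained information is thus at least
\[
(1+o(1))\frac{n\eps^2}{2}\int_0^1(Ku^{K-1}-1)^2du=(1+o(1))\frac{n\eps^2}{2}\cdot\frac{(K-1)^2}{2K-1}.
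\]
Maximal coupling retains at most $nc(\eps)\sim n\eps^2/2$.

For the second part, Theorem~\ref{thm:vocab} and \eqref{eq:JK} give $I=O(n^{1-2p-q+a})$. Separately, the Shannon entropy $\mathrm H(P)$ is at most $d\log(eK/d)=O(n^{-q}\log n)$. Since $\xi$ is independent of $P_{1:n}$,
\[
I\le I(\xi;Y_{1:n}\mid P_{1:n})\le I(X_{1:n};Y_{1:n}\mid P_{1:n})\le n\eps\,\E\,\mathrm H(P)=O(n^{1-p-q}\log n).
\]
Under the stated condition, at least one of the two bounds tends to zero.
\end{proof}

\end{document}
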